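\documentclass[journal, onecolumn]{IEEEtran}
\usepackage{amssymb, amsmath, amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\G}{\mathsf{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathbb{F}}
\begin{document}

\title{Dense Critical Graphs in Index Coding\\ with Logarithmic Saving}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A side information graph is symmetric rate critical if deleting any one of its edges lowers the maximum symmetric rate of the index coding problem. Tahmasbi, Shahrasbi and Gohari found the sparsest graph that supports a given symmetric rate. We ask how dense a symmetric rate critical graph can be. Write the rate as $1/(m-s)$, where $m$ is the number of receivers and $s$ is the number of transmissions saved. For every $\epsilon>0$ there is a constant $C$ such that, for all integers $s$ between $C\log m$ and $m/C$, some symmetric rate critical graph has at least $(1/4-\epsilon)m^2$ edges, although $2s$ edges suffice for the same rate. This holds for linear and non-linear codes, both asymptotically and in the one-shot problem with a suitable message length. For linear codes the constant $1/4$ is optimal: we prove an upper bound of $m^2/4+9sm$. For non-linear codes our upper bound is $m^2/2+2sm$. We also show that a logarithmic saving is enough for symmetric rate critical graphs to contain every one-way bipartite graph of linear size as an induced subgraph.
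\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} the index coding problem of Birk and Kol \cite{BirkKol}, a sender holds one message for each of $m$ receivers and serves all of them with a single public message. Every receiver already knows some of the messages meant for the others. This knowledge is recorded in a directed graph, which has an edge from $v$ to $u$ when receiver $v$ knows the message of receiver $u$. If the messages have equal lengths, the public message can always be taken $m$ times as long as one of them. When the best possible factor is $m-s$, we call $s$ the \emph{saving} of the graph. Maximizing the saving is also known as complementary index coding \cite{Chaudhry}.

Side information takes up memory, so it is natural to discard whatever does not improve the rate. Tahmasbi, Shahrasbi and Gohari \cite{TSG} called a graph \emph{symmetric rate critical} if no edge can be discarded in this way. Using Tur\'an's theorem, they determined the least number of edges that supports a given symmetric rate. For an integer saving $s\le m/2$ this number is $2s$. Their theorem describes the best possible outcome of discarding useless side information. This paper is about the worst outcome: how many edges may have to be kept?

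\subsection{Connections with Extremal Graph Theory and Network Coding}
Earlier work suggests that a small saving should need few edges. Each of the 32 symmetric rate critical graphs on five vertices listed in \cite{TSG} has at most $m+s^2$ edges. The infinite families constructed there, and their disjoint unions, have $O(m+s^2)$ edges. For scalar linear codes, a dimension count shows that no receiver needs more than $s$ messages. Graphs with very small saving have simple optimal codes \cite{DSC, Ong}.

Related problems behave in the same way. Erd\H{o}s, Hajnal and Moon \cite{EHM} proved that an undirected graph has at most $\tau(\tau+1)/2$ edges if deleting any edge lowers its vertex cover number $\tau$. In acyclic multicast networks, the number of coding nodes needed is polynomial in the rate and the number of terminals \cite{LSB}.

Criticality has also been studied with respect to the whole capacity region. Dense examples are easy to find there, since every bidirectional graph is critical in that sense \cite{TSG}. Arbabjolfaei and Kim \cite{AK} extended this to every graph whose edges all lie on induced cycles. These arguments test each edge with its own rate vector, so they do not apply to the symmetric rate. We are not aware of an earlier determination of the largest number of edges in a symmetric rate critical graph.

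\subsection{Our contribution}
We show that a saving of $O(\log m)$ can already depend on a constant fraction of all possible edges. For integer savings between $C\log m$ and $m/C$, where $C=C(\epsilon)$, we construct symmetric rate critical graphs with $(1/4-\epsilon)m^2$ edges (Theorem \ref{thm:dense}). The result covers linear and non-linear codes, asymptotically and in the one-shot problem with a suitable message length.

For linear codes we prove a matching upper bound (Theorem \ref{thm:upper}). It rests on a new necessary condition for symmetric rate criticality: an edge that is bypassed by many paths of length two can be deleted (Theorem \ref{thm:bypass}). For non-linear codes our two bounds differ by a factor of two.

The construction also limits how far the description of critical graphs begun in \cite{TSG} can be continued. With logarithmic saving, such graphs contain arbitrary one-way bipartite graphs on a constant fraction of their vertices (Theorem \ref{thm:universal}).

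Several of our tools are known. We use the duality between index codes and guessing games or storage codes \cite{Riis, Mazumdar, SD}, polymatroid bounds \cite{BKL}, and the butterfly gadget of Dougherty and Zeger \cite{DZ}. The layout of our graph, a tree with a few long cycles attached to each level, was suggested by a recent compression lower bound for directed feedback vertex set \cite{DFVS}. That work concerns feedback vertex sets, and our analysis of codes is different. The proof of Theorem \ref{thm:bypass} adds information to occupied symbols and later removes it, in the spirit of catalytic computation \cite{Catalytic}.

Section \ref{sec:def} fixes the notation, Section \ref{sec:results} states the results, and Section \ref{sec:future} lists what remains open. The proofs are in Section \ref{sec:proofs}. They use three general lemmas, which are proved in Appendix \ref{app}.

\section{Definitions and Notations}\label{sec:def}
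Graphs are directed and have no loops or parallel edges, but $(v,u)$ and $(u,v)$ may both be edges. A graph $\G$ has a vertex set $\V$ of size $m$, and $\N(v)$ is the set of out-neighbors of $v$. Logarithms are to base two.

\begin{definition}{\bf Index Codes and Settings}\\
An index code maps messages $W_v\in\mathcal W_v$, $v\in\V$, to a public message with $N$ possible values, so that each $W_v$ is a function of the public message and of $(W_u)_{u\in\N(v)}$. The rate of $v$ is $\log|\mathcal W_v|/\log N$. The code is linear if the alphabets are vector spaces over a finite field and all the maps are linear.

In a \emph{one-shot} setting every alphabet is $\F^t$, for a fixed finite field $\F$ and a fixed message length $t$. In an \emph{asymptotic} setting the alphabets may vary, and limits of rate vectors are allowed. Either kind of setting is \emph{linear} if only linear codes are allowed, and \emph{non-linear} if all codes are allowed.
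\end{definition}
In the asymptotic linear setting, our results hold whether the field is fixed or allowed to vary.

\begin{definition}{\bf Saving and Symmetric Rate Critical Graphs}\\
Fix a setting, and let $r$ be the largest number such that $(r,\ldots,r)$ is achievable on $\G$. The \emph{saving} of $\G$ is $m-1/r$. The graph is \emph{symmetric rate critical} if deleting any one edge strictly lowers its saving.
\end{definition}

\begin{definition}{\bf Recoverable Subspaces}\\
A subspace $\mathcal C\subseteq(\F^t)^{\V}$ is \emph{recoverable on $\G$} if, for all $x\in\mathcal C$ and $v\in\V$, $x_{\N(v)}=0$ implies $x_v=0$. Equivalently, $x_v$ is a linear function of $x_{\N(v)}$ on $\mathcal C$.
\end{definition}
By Lemma \ref{lem:subspace}, the saving in a linear setting is the supremum of $\dim\mathcal C/t$ over recoverable subspaces.

\begin{example}\label{ex:cycles}
Suppose that $\G$ has $j$ vertex-disjoint cycles. The vectors that are constant on each of these cycles and zero elsewhere form a recoverable subspace of dimension $jt$. Thus the saving is at least $j$ in every setting.
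\end{example}

\begin{definition}{\bf Polymatroids}\\
A \emph{polymatroid} is a monotone submodular set function $H$ with $H(\emptyset)=0$. We write $H(A|B)=H(A\cup B)-H(B)$ and $I(A;B|S)=H(A|S)-H(A|B\cup S)$. We say that $B$ \emph{determines} $A$ if $H(A|B)=0$, and that sets are \emph{independent} if $H$ is additive on them. A \emph{$\G$-polymatroid} is a polymatroid on $\V$ in which $H(v)\le1$ and $\N(v)$ determines $v$, for every $v$.
\end{definition}
The chain rule, data processing and all other Shannon-type inequalities hold for polymatroids, and $H(\cdot|S)$ is again a polymatroid. We therefore refer to $H$ as entropy.

\begin{definition}{\bf Circuits}\\
A \emph{circuit} has two kinds of nodes, \emph{sources} and \emph{gates}. Each gate has a \emph{capacity} in $(0,1]$ and \emph{reads} a set of nodes, called its inputs. The reading relation is acyclic. The circuit also has a list of \emph{demands} $(x,S)$, where $x$ is a source and $S$ is a set of nodes.

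In a \emph{linear solution} of length $t$, the sources range freely over $\F^t$, a gate of capacity $\sigma$ holds $\sigma t$ symbols that are linear functions of its inputs, and $x$ is a linear function of $S$ for every demand $(x,S)$.

An \emph{entropic solution} is a polymatroid on the nodes with the following properties. The sources are independent and each has entropy $1$. Each gate is determined by its inputs and has entropy at most its capacity. For every demand $(x,S)$, the set $S$ determines $x$.
\end{definition}

\section{Main Results}\label{sec:results}

\begin{theorem}{\bf Dense Critical Graphs with Small Saving}\label{thm:dense}\\
For every $\epsilon>0$ there is a constant $C$ such that, for all integers $m\ge2$ and $s$ with $C\log m\le s\le m/C$, there is a positive integer $t_0\le m^2$ with the following property. In both asymptotic settings, and in every one-shot setting whose message length is a multiple of $t_0$, some symmetric rate critical graph has $m$ vertices, saving $s$, and at least $(\frac14-\epsilon)m^2$ edges.
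\end{theorem}

\begin{theorem}{\bf Upper Bounds on the Number of Edges}\label{thm:upper}\\
Let $\G$ be a symmetric rate critical graph with $m$ vertices and saving $s$.

\textbf{a)} In a linear setting, one-shot or asymptotic, $\G$ has at most $m^2/4+9sm$ edges.

\textbf{b)} In every setting, $\G$ has at most $m^2/2+2sm$ edges.

\textbf{c)} In a one-shot linear setting with message length $t$, $\G$ has at most $stm$ edges.
\end{theorem}

\begin{corollary}
Let $s=s(m)$ be an integer with $s/\log m\to\infty$ and $s/m\to0$. For asymptotic linear index coding, the largest number of edges in a symmetric rate critical graph with $m$ vertices and saving $s$ is
\[
\left(\tfrac14+o(1)\right)m^2 .
\]
For asymptotic non-linear index coding, it lies between $(\frac14-o(1))m^2$ and $(\frac12+o(1))m^2$.
\end{corollary}

\begin{remark}
Parts (b) and (c) of Theorem \ref{thm:upper} are elementary. Part (c) shows that Theorem \ref{thm:dense} needs a condition on the message length. For linear codes with $s=O(\log m)$, a quadratic number of edges requires $t=\Omega(m/\log m)$.
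\end{remark}

\subsection{Structure of Critical Graphs}
Part (a) of Theorem \ref{thm:upper} comes from the following rule for deleting edges. It applies to edges on cycles, which the rule of \cite{TSG} leaves in place. Unlike the degradedness rule recalled in \cite{AK}, it does not require one side information set to contain another.

\begin{theorem}{\bf Edges with Many Bypasses Are Useless for Linear Codes}\label{thm:bypass}\\
Let $\G$ have saving $s$ in a linear setting, and let $(v,u)$ be an edge. Suppose that there are at least $2s+2$ vertices $w$ for which $(v,w)$ and $(w,u)$ are both edges. Then deleting $(v,u)$ does not change the saving.
\end{theorem}

Theorem \ref{thm:bypass} limits the number of transitive triangles. No such restriction holds for bipartite patterns. A \emph{one-way bipartite graph} has two vertex classes, and all its edges go from the first class to the second.

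\begin{theorem}{\bf Every One-Way Bipartite Graph Occurs}\label{thm:universal}\\
There is a constant $C$ such that, for all integers $m\ge2$ and $s$ with $C\log m\le s\le m/C$, there is a positive integer $t_0\le m^2$ with the following property. Fix an asymptotic setting, or a one-shot setting whose message length is a multiple of $t_0$. Then every one-way bipartite graph with at most $m/10$ vertices in each class is an induced subgraph of a symmetric rate critical graph with $m$ vertices and saving $s$. In particular, there are $2^{\Omega(m^2)}$ non-isomorphic symmetric rate critical graphs with these parameters.
\end{theorem}

\section{Future Work}\label{sec:future}
We have not determined the leading constant for non-linear codes. It would be $1/4$ if Theorem \ref{thm:bypass} held for such codes, but our proof of that theorem depends on linearity.

We also do not know whether the saving in Theorem \ref{thm:dense} can be made $o(\log m)$, or even bounded. At the other end, Theorem \ref{thm:upper}(a) does not give the leading constant when $s$ is a fixed fraction of $m$.

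\section{Proofs}\label{sec:proofs}
\subsection{Proof of Theorem \ref{thm:dense}}
We build a circuit that has many gates but only logarithmically many sources, demands and gates of capacity below $1$. Lemma \ref{lem:circuit} then turns it into a graph with logarithmic saving.

The circuit has three parts. The \emph{splitter} forces $D$ gates, called taps, to hold small independent pieces of information. The \emph{mask} hides a secret so that any $D-1$ taps reveal nothing about it. The \emph{collector} forces each of $D$ other gates, called readers, to learn something about the secret from the taps. Hence every reader needs every tap.

\subsubsection{Lines}
All three parts are made of one kind of component. A \emph{line} with \emph{slack} $\sigma$ and \emph{feeds} $\Phi_1,\ldots,\Phi_L$, which are sets of nodes, consists of
\begin{itemize}
\item a new source $u=p_0$, called the \emph{carrier};
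\item gates $p_1,\ldots,p_L$ of capacity $1$, where $p_i$ reads its \emph{predecessor} $p_{i-1}$ and its feed $\Phi_i$;
\item an auxiliary gate $e$ of capacity $\sigma$ that reads only $u$;
\item the demand $(u,\{p_L,e\})$.
\end{itemize}
By the gates of the line we mean $p_1,\ldots,p_L$, and $L$ is its length. In every line that we use, the feeds are determined by the sources other than its carrier.

\begin{lemma}\label{lem:line}
Consider such a line in an entropic solution. Let $\Omega$ be the set of all sources other than $u$, and let $1\le i\le L$.

\textbf{a)} If $\Theta\subseteq\Omega$ and the feeds are mutually independent given $\Theta$, then $H(p_i|u,\Theta)\le\sigma$.

\textbf{b)} Without any independence assumption, $I(p_i;\Omega)\le\sigma$.
\end{lemma}
\begin{proof}
Let $Q=(\Phi_{i+1},\ldots,\Phi_L)$. By the demand, $(p_i,e,Q)$ determines $u$.

For (a), note that $u$ is independent of the feeds and $\Theta$ together. So, given $\Theta$, the set $Q$ is independent of $(u,\Phi_1,\ldots,\Phi_i)$, and hence of $(u,p_i,e)$. It follows that $(p_i,e,\Theta)$ already determines $u$. Therefore
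\[
1+H(p_i|u,\Theta)\le H(u,p_i,e|\Theta)=H(p_i,e|\Theta)\le1+\sigma .
\]
For (b), $\Omega$ determines $Q$, so $1=H(u|\Omega)\le H(p_i|\Omega)+\sigma$. Now use $H(p_i)\le1$.
\end{proof}

\subsubsection{The circuit}
Let $g\ge8$ be a power of two, and let $d\ge1$ and $n\ge d+2$ be integers. Let $\bar n$ be the least power of two with $\bar n\ge n$. Put
\[
D=ng^d,\qquad T=D/g,\qquad \delta=g^{-d},\qquad \eta=\delta/\bar n,\qquad t_0=\bar n g^{2d}.
\]
The splitter and the collector both have levels $0,\ldots,d$. Level $0$ has $n$ nodes. Level $j\ge1$ has $g$ lines, each of length $ng^{j-1}$. We number its $ng^j$ gates line by line: the $i$-th gate of line $b$ has \emph{index} $(b-1)ng^{j-1}+i$. This index is congruent to $i$ modulo $n$.

\emph{The splitter.} Level $0$ is a set of sources $X=\{x_1,\ldots,x_n\}$. Each line of level $j\ge1$ has slack $g^{-j}$, and its $i$-th feed is the node of index $i$ in level $j-1$. Let $U$ be the set of carriers of the splitter. The $D$ gates of level $d$ are the \emph{taps}, and $P$ denotes the set of taps. For $1\le i\le T$, \emph{row} $i$ consists of the $i$-th gates of the $g$ lines of level $d$.

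\emph{The mask.} This is one line, with carrier $z$, slack $\delta$ and gates $y_1,\ldots,y_T$. Its $i$-th feed is row $i$.

\emph{The collector.} Level $0$ consists of gates $Z_1,\ldots,Z_n$ of capacity $\eta$, each of which reads only its feed. Each line of level $j\ge1$ has slack $\eta g^{-j}$. For $0\le j<d$, the feed of the gate of index $i$ in level $j$ consists of the $i$-th gates of the $g$ lines of level $j+1$. The $D$ gates of level $d$ are the \emph{readers}, and each has the feed $P\cup\{y_T\}$. Outside the levels, we add gates $Z_{n+1},\ldots,Z_{\bar n}$ of capacity $\eta$ that read $z$.

Besides the demands of the lines, we impose the following.
\begin{itemize}
\item[(D1)] For each $b\le g$, every source in $X$ is demanded from $z$, $y_1,\ldots,y_T$ and the taps outside line $b$.
\item[(D2)] The source $z$ is demanded from $P\cup\{y_T\}$.
\item[(D3)] The source $z$ is demanded from $\{y_T,Z_1,\ldots,Z_{\bar n}\}$.
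\end{itemize}

The splitter and the collector each have at most $(1+2/g)D$ gates of capacity $1$, and the mask has $D/g$. Since $d<n$, there are $O(gn)$ sources, demands and gates of smaller capacity. Every capacity is a power of two that is at least $1/t_0$, and $\log t_0=O(gn)$. Thus, for an absolute constant $c_1$, Lemma \ref{lem:circuit} gives a graph $\G_0$ and an integer $k$ with
\begin{equation}\label{eq:size}
|\V(\G_0)|\le(2+5/g)D+c_1gn,\qquad k\le c_1gn .
\end{equation}

\subsubsection{Achievability}
We give a linear solution over any field $\F$, for any length $t$ divisible by $t_0$. In a line of slack $\sigma$, every gate holds the first $(1-\sigma)t$ symbols of the carrier, followed by a \emph{payload} of $\sigma t$ symbols. The auxiliary gate holds the last $\sigma t$ symbols of the carrier. This meets the demand of the line.

In the splitter, the payload of $x_i$ is all of $x_i$. Cut each payload of level $j-1$ into $g$ equal parts. The gate that reads it on line $b$ of level $j$ takes part $b$ as its payload. The payloads of the taps then partition the symbols of $X$ into $D$ pieces of length $\delta t$.

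Let $\zeta$ be the last $\delta t$ symbols of $z$. The payload of $y_i$ is $\zeta$ plus the sum of all pieces in rows $1,\ldots,i$. This meets (D2). Differences of consecutive payloads give the sum of each row, so (D1) is met as well.

Cut $\zeta$ into $\bar n$ equal parts, and let $Z_i$ hold part $i$ as its payload. This meets (D3). For each collector gate of level $j<d$, cut its payload into $g$ equal parts, and let these be the payloads of the $g$ gates in its feed. Then each such gate can compute its payload from its feed. A reader can do so too, since it obtains all of $\zeta$ from $P$ and $y_T$.

\subsubsection{Unachievability after edge removal}
Fix an entropic solution $H$. We prove that
\begin{equation}\label{eq:goal}
\text{no reader is determined by its predecessor, $y_T$, and $D-1$ of the taps.}
\end{equation}

\begin{claim}\label{cl:split}
Given $U$, the nodes of level $j$ of the splitter are independent, and each has entropy $g^{-j}$.
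\end{claim}
\begin{proof}
This is clear for $j=0$. Let $j\ge1$, and assume the claim for $j-1$. Take a line of level $j$ with carrier $u$, and put $\Theta=U\setminus\{u\}$. The source $u$ is independent of level $j-1$ and $\Theta$ together, so the feeds are independent given $\Theta$. By Lemma \ref{lem:line}(a), each gate of level $j$ has entropy at most $g^{-j}$ given $U$.

Level $j$, together with $U$ and $z$, determines the taps and the mask. By (D1) it therefore determines $X$. Since $z$ is independent of the whole splitter, level $j$ and $U$ alone determine $X$. So the $ng^j$ gates of level $j$ have joint entropy at least $n$ given $U$. This is the sum of their individual upper bounds, and the claim follows.
\end{proof}

\begin{claim}\label{cl:mask}
We have $H(z|U,y_T)=\delta$. Moreover, $I(z;P\setminus\{a\}\,|\,U,y_T)=0$ for every tap $a$.
\end{claim}
\begin{proof}
In this proof everything is conditioned on $U$, which we omit from the notation. By Claim \ref{cl:split}, $z$ and the taps are mutually independent, and each tap has entropy $\delta$. Lemma \ref{lem:line}(a) gives
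\begin{equation}\label{eq:ysmall}
H(y_l|z)\le\delta,\qquad 1\le l\le T.
\end{equation}
Let $a_1,\ldots,a_T$ be the line of taps that contains $a$, with $a=a_i$. Let $O$ be the set of taps outside this line. Put $P^-=P\setminus\{a\}$ and $B=(z,O,a_1,\ldots,a_{i-1})$.

By (D1), $B$ and $y_1,\ldots,y_T$ determine $X$, and hence all the taps. Also, $B$ determines $y_1,\ldots,y_{i-1}$. Using \eqref{eq:ysmall}, we get
\[
(T-i+1)\delta=H(a_i,\ldots,a_T|B)\le H(y_i,\ldots,y_T|B)\le H(y_i|B)+(T-i)\delta .
\]
The taps $a_{i+1},\ldots,a_T$ are independent of $(B,y_i)$, so
\begin{equation}\label{eq:yi}
H(y_i|z,P^-)=H(y_i|B)\ge\delta .
\end{equation}

Let $Q\subseteq P^-$ be the union of the rows after row $i$. By (D2), $H(y_T|Q)\ge H(y_T|P)\ge H(z|P)=1$. On the other hand, $(y_i,Q)$ determines $y_T$, so $H(y_i,y_T|Q)=H(y_i|Q)\le1$. Thus $(y_T,Q)$ determines $y_i$, and \eqref{eq:yi} gives $H(y_T|z,P^-)\ge\delta$. Consequently,
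\[
H(z|y_T,P^-)=H(z|P^-)+H(y_T|z,P^-)-H(y_T|P^-)\ge1+\delta-1=\delta .
\]
The demand of the mask line gives $H(z|y_T)\le\delta$. Hence $H(z|y_T)=H(z|y_T,P^-)=\delta$.
\end{proof}

From now on, $H'$ and $I'$ denote quantities conditioned on $(U,y_T)$. By (D3) and Claim \ref{cl:mask},
\[
\delta=H'(z)\le H'(z,Z_1,\ldots,Z_{\bar n})=H'(Z_1,\ldots,Z_{\bar n})\le\bar n\eta=\delta .
\]
So, under $H'$, the gates $Z_i$ are independent, each has entropy $\eta$, and all are determined by $z$.

For a gate $p$ on a line of the collector, let $\Omega_p$ be the set of all sources other than the carrier of that line. This set determines $U$, $y_T$ and $z$, and hence every $Z_i$. By Lemma \ref{lem:line}(b),
\begin{equation}\label{eq:leak}
I'(p;\Omega_p)\le I(p;\Omega_p)\le\eta g^{-j}\qquad\text{if $p$ is in level $j\ge1$.}
\end{equation}

In the rest of the argument we use only $Z_1,\ldots,Z_n$, and read their subscripts modulo $n$. Put
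\[
S_{i,j}=\{Z_{i-1},\ldots,Z_{i-j}\},\qquad 0\le j\le d+1 .
\]
Since $n\ge d+2$, none of these sets contains $Z_i$. The next claim shows that a gate cannot get its information about $Z_i$ from its predecessor, whose slack is used up by $Z_{i-1},Z_{i-2},\ldots$

\begin{claim}\label{cl:collect}
Let $p$ be the gate of index $i$ in level $j$ of the collector, and let $\Phi$ be its feed. Then
\begin{align}
I'(p;Z_i|S_{i,j})&\ge\eta g^{-j},\label{eq:gate}\\
I'(\Phi;Z_i|S_{i,j+1})&\ge\eta g^{-j}.\label{eq:feed}
\end{align}
\end{claim}
\begin{proof}
In level $0$, inequality \eqref{eq:gate} says that $H'(Z_i)\ge\eta$, which we know. The induction alternates between two steps.

\emph{From \eqref{eq:gate} to \eqref{eq:feed} in level $j$.} Write $S=S_{i,j+1}$. The gate $Z_{i-j-1}$ is independent of $Z_i$ given $S_{i,j}$, so conditioning on it cannot reduce the information in \eqref{eq:gate}. That is,
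\[
I'(p;Z_i|S)\ge\eta g^{-j}.
\]
If $j=0$, then $\Phi$ determines $p$ and we are done. Otherwise let $p^-$ be the predecessor of $p$. We show that
\begin{equation}\label{eq:pred}
I'(p^-;\Omega_p|S)=0 .
\end{equation}
If $p^-$ is the carrier, this follows from the independence of the sources. If not, $p^-$ has index $i-1$, and $S=\{Z_{i-1}\}\cup S_{i-1,j}$. Applying \eqref{eq:gate} to $p^-$ gives $I'(p^-;S)\ge\eta g^{-j}$. As $\Omega_{p^-}=\Omega_p$ determines $S$, inequality \eqref{eq:leak} yields
\[
I'(p^-;\Omega_p|S)=I'(p^-;\Omega_p)-I'(p^-;S)\le0 .
\]
This proves \eqref{eq:pred}. The set $\Omega_p$ also determines $\Phi$ and $Z_i$, so $I'(p^-;Z_i|\Phi,S)=0$. Therefore
\[
\eta g^{-j}\le I'(p;Z_i|S)\le I'(\Phi,p^-;Z_i|S)=I'(\Phi;Z_i|S).
\]

\emph{From \eqref{eq:feed} in level $j<d$ to \eqref{eq:gate} in level $j+1$.} Let $q_1$ be any gate of level $j+1$. It belongs to the feed $\{q_1,\ldots,q_g\}$ of a gate of level $j$, whose index $i$ is congruent modulo $n$ to the index of $q_1$. Again write $S=S_{i,j+1}$. The gates $q_b$ lie on different lines of the same level, so $\Omega_{q_b}$ determines all of them other than $q_b$. By \eqref{eq:leak},
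\[
I'(q_b;Z_i|S,q_1,\ldots,q_{b-1})\le I'(q_b;\Omega_{q_b})\le\eta g^{-j-1},\qquad 1\le b\le g .
\]
By the chain rule and \eqref{eq:feed}, these $g$ terms add up to at least $\eta g^{-j}$. So each of them equals $\eta g^{-j-1}$. The term with $b=1$ gives \eqref{eq:gate} for $q_1$.
\end{proof}

We can now prove \eqref{eq:goal}. Suppose that the reader $p$ of index $i$ is determined by its predecessor and by $\Phi^-=(P\setminus\{a\})\cup\{y_T\}$. The derivation of \eqref{eq:feed} used only two properties of $\Phi$: it is determined by $\Omega_p$, and together with $p^-$ it determines $p$. The set $\Phi^-$ has both properties, so
\[
0<\eta g^{-d}\le I'(\Phi^-;Z_i|S_{i,d+1})\le I'(P\setminus\{a\};z).
\]
This contradicts Claim \ref{cl:mask}.

\subsubsection{From the circuit to a critical graph}\label{sec:finish}
Let $s\ge k$ be an integer. Form $\G$ from $\G_0$ by adding $s-k$ disjoint cycles of length two and any number of isolated vertices. By Lemma \ref{lem:circuit}(ii), Lemma \ref{lem:subspace} and Example \ref{ex:cycles}, the saving of $\G$ is at least $s$ in every setting named in the theorem.

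In a $\G$-polymatroid, each added cycle has entropy at most $1$ and each isolated vertex has entropy $0$. Lemma \ref{lem:circuit}(iii) then gives $H(\V)\le s$, and equality forces $H(\V(\G_0))=k$. By Lemma \ref{lem:poly}, the saving of $\G$ is exactly $s$.

Now delete the edge from a reader $p$ to a tap $a$, and suppose that the saving is still $s$. Lemma \ref{lem:poly} gives a $\G$-polymatroid $H$ with $H(\V)=s$ in which $\N(p)\setminus\{a\}$ determines $p$. By Lemma \ref{lem:circuit}(i) and (iii), $H(\cdot|\Gamma)$ is then an entropic solution that violates \eqref{eq:goal}. So deleting any of the $D^2$ edges from readers to taps lowers the saving.

In the given setting, choose an edge-minimal spanning subgraph of $\G$ with saving $s$. It is symmetric rate critical. Since the saving is monotone in the edge set, it contains all these $D^2$ edges.

It remains to choose the parameters. Let $g\ge8$ be a power of two with $3/g\le\epsilon$. The hypothesis $C\log m\le m/C$ lets us make $m$ as large as we like by taking $C$ large. Put $\ell=\lceil\log m\rceil$ and $M=(\frac12-\frac2g)m$. Let $d$ be the largest integer with $\ell g^d\le M$, and let $n=\lfloor M/g^d\rfloor$. For large $m$,
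\begin{equation}\label{eq:param}
d\ge1,\qquad d+2\le\ell\le n<g\ell,\qquad (1-1/\ell)M\le D\le M .
\end{equation}
If $C\ge\max\{2c_1g^2,2g\}$, then $k\le c_1gn\le s\le m/(2g)$. By \eqref{eq:size}, $\G_0$ and the added cycles have at most
\[
\left(2+\tfrac5g\right)\left(\tfrac12-\tfrac2g\right)m+3s\le\left(1-\tfrac3{2g}\right)m+3s\le m
\]
vertices, so isolated vertices bring the total to exactly $m$. Once $\ell\ge g$, we have
\[
D^2\ge\left(\tfrac14-\tfrac2g\right)\left(1-\tfrac2\ell\right)m^2\ge\left(\tfrac14-\epsilon\right)m^2 .
\]
Finally, $t_0\le2D^2\le m^2$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:upper}}
\subsubsection{Proof of part (a)}
If $s<1$, then $\G$ is acyclic by Example \ref{ex:cycles}. Its only recoverable subspace is then zero, so $s=0$ and, being critical, $\G$ has no edges. Assume that $s\ge1$.

Take a maximal family of vertex-disjoint cycles of length two or three. By Example \ref{ex:cycles} it has at most $s$ members. Delete their vertices, which removes at most $6sm$ edges. Let $E$ be the number of remaining edges.

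The remaining graph has no cycle of length two, so its underlying undirected graph also has $E$ edges. It has no cycle of length three, so each undirected triangle consists of an edge $(v,u)$ and a path $v\to w\to u$. By Theorem \ref{thm:bypass} and the criticality of $\G$, the number $\Delta$ of triangles is at most $(2s+2)E$.

We compare this with the classical lower bound on triangles \cite{NS}. An undirected edge $\{v,u\}$ lies in at least $\deg v+\deg u-m$ triangles. Summing over the edges and applying the Cauchy--Schwarz inequality gives
\[
3\Delta\ge\sum_v(\deg v)^2-mE\ge\frac{4E^2}{m}-mE .
\]
Hence $E\le m^2/4+\frac32(s+1)m$. Adding $6sm$ and using $s\ge1$ gives the bound.

\subsubsection{Proof of part (b)}
A maximal family of disjoint cycles of length two covers at most $2s$ vertices, and these vertices meet every cycle of length two. So at most $2sm$ pairs of vertices are joined in both directions, and $\G$ has at most $\binom m2+2sm$ edges.

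\subsubsection{Proof of part (c)}
Let $\mathcal C$ be a recoverable subspace of dimension $st$, and fix a vertex $v$. Go through the vertices $u\in\N(v)$, imposing the conditions $x_u=0$ on $\mathcal C$ one after another. At most $st$ of these conditions lower the dimension, and they imply all the others. So $\mathcal C$ stays recoverable when the other edges leaving $v$ are deleted. As $\G$ is critical, $|\N(v)|\le st$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:bypass}}
Let $W$ be the set of vertices $w$ for which $(v,w)$ and $(w,u)$ are edges. Fix a field $\F$ and a length $t$ allowed by the setting. By Lemma \ref{lem:subspace}, every subspace of $(\F^t)^\V$ that is recoverable on $\G$ has dimension at most $st$. Let $\mathcal C$ be one of them. It suffices to find a subspace of the same dimension that is recoverable without the edge $(v,u)$. We let the vertices of $W$ superimpose $x_u$ on their own symbols in a pattern that $v$ can recognize.

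For each vertex $w$, choose a linear map $A_w$ with $x_w=A_w(x_{\N(w)})$ on $\mathcal C$. Define
\[
\mathcal Y=\left\{y\in(\F^t)^\V:\ y_u=0,\ \text{ and } y_w=A_w(y_{\N(w)})\text{ for all }w\notin W\cup\{v\}\right\}.
\]
There are $t+(m-|W|-1)t$ scalar equations, so $\dim\mathcal Y\ge|W|t$. The vectors of $\mathcal Y$ that vanish on $W\cup\{v\}$ form a recoverable subspace on $\G$, which has dimension at most $st$. Thus the vectors of $\mathcal Y$ that vanish on $W$ form a space of dimension at most $(s+1)t$.

It follows that the projection of $\mathcal Y$ to the coordinates $W$ has dimension at least $(|W|-s-1)t\ge(s+1)t$. The projection $\mathcal C_W$ of $\mathcal C$ has dimension at most $st$. Hence there is a linear map $\phi:\F^t\to\mathcal Y$ such that
\begin{equation}\label{eq:phi}
\phi(\xi)_W\in\mathcal C_W\quad\text{only if}\quad\xi=0 .
\end{equation}

For $x\in\mathcal C$ put $x'=x+\phi(x_u)$. Since $x'_u=x_u$, the map $x\mapsto x'$ is injective. We check that its image is recoverable without $(v,u)$.
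\begin{itemize}
\item If $w\notin W\cup\{v\}$, then $x'_w=A_w(x'_{\N(w)})$, because both summands satisfy this equation.
\item Let $w\in W$, and suppose that $x'_{\N(w)}=0$. As $u\in\N(w)$, we get $x_u=0$. So $x'=x$, and $x'_w=0$.
\item Suppose that $x'$ vanishes on $\N(v)\setminus\{u\}$. This set contains $W$, so $\phi(x_u)_W=-x_W\in\mathcal C_W$. By \eqref{eq:phi}, $x_u=0$. Then $x'=x$ vanishes on all of $\N(v)$, and $x'_v=0$. \hfill$\blacksquare$
\end{itemize}

\subsection{Proof of Theorem \ref{thm:universal}}
Use the circuit from the proof of Theorem \ref{thm:dense}, with $g=8$ and with $d,n$ chosen as there but for $M=m/4$. Then \eqref{eq:param} holds, so $D\ge m/5$ for large $m$, and $t_0\le m^2$. At least $D/2\ge m/10$ taps occupy odd positions on their lines, and none of these reads another.

Let $\mathsf B$ be the given bipartite graph. Identify its second class with a set of taps in odd positions. For each vertex $h$ of its first class, choose a different reader $p_h$. Add $h$ to the circuit as a gate of capacity $1$ that reads its out-neighbors in $\mathsf B$. Let $p_h$ read $h$ in place of those taps.

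The linear solution extends to this circuit: $h$ holds the sum of the pieces that it reads, so $p_h$ can still compute $\zeta$. Conversely, an entropic solution of the new circuit restricts to one of the old circuit. In such a solution $h$ is not determined by a proper subset of its inputs, since otherwise $p_h$ would violate \eqref{eq:goal}.

Now argue as in Section \ref{sec:finish}. For large $C$, the graph has at most $(3+\frac58)\frac m4+3s\le m$ vertices before isolated vertices are added. Its saving is $s$, and deleting any edge of $\mathsf B$ lowers the saving. By Lemma \ref{lem:circuit}(i), $\mathsf B$ is an induced subgraph. It therefore remains an induced subgraph of every edge-minimal spanning subgraph with saving $s$.

Finally, let $b=\lfloor m/10\rfloor$. There are $2^{b^2}$ one-way bipartite graphs on two labeled classes of size $b$, and at most $m^{2b}$ of them occur as induced subgraphs of any one graph on $m$ vertices. This gives at least $2^{b^2}/m^{2b}=2^{\Omega(m^2)}$ isomorphism classes. \hfill$\blacksquare$

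\appendices
\section{Three Useful Lemmas}\label{app}
The first two lemmas are forms of the duality in \cite{Riis, Mazumdar, SD}. We include their short proofs.

\begin{lemma}\label{lem:subspace}
In a linear setting, the saving of $\G$ is the supremum of $\dim\mathcal C/t$ over the recoverable subspaces $\mathcal C\subseteq(\F^t)^\V$, where $\F$ and $t$ range over the values allowed by the setting.
\end{lemma}
\begin{proof}
We may assume that all messages have the same length $t$. Indeed, we can shorten them to the least length by fixing symbols to zero, and this does not affect convergence to a symmetric rate vector. A linear encoder with kernel $\mathcal C$ lets receiver $v$ decode exactly when no $x\in\mathcal C$ has $x_{\N(v)}=0$ and $x_v\ne0$. The shortest encoder with this kernel sends $mt-\dim\mathcal C$ symbols.
\end{proof}

\begin{lemma}\label{lem:poly}
If $\G$ has saving $s$ in some setting, then there is a $\G$-polymatroid with $H(\V)\ge s$.
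\end{lemma}
\begin{proof}
Let $r=1/(m-s)$, and take a sequence of codes whose rate vectors $(r_v)$ tend to $(r,\ldots,r)$. In a one-shot setting the sequence is constant. For each code, choose the messages uniformly from a largest fiber of the encoder. This fiber has at least $\prod_v|\mathcal W_v|/N$ elements, and on it each $W_v$ is a function of the side information of $v$.

Divide the joint entropies by $r\log N$. The result is a polymatroid with $H(v)\le r_v/r$, $H(v|\N(v))=0$ and $H(\V)\ge(\sum_vr_v-1)/r$. These polymatroids are bounded, and the limit of a convergent subsequence has the required properties.
\end{proof}

\begin{lemma}\label{lem:circuit}
There is an absolute constant $c_0$ with the following property. Consider a circuit with capacities in $\{1,2^{-1},\ldots,2^{-J}\}$, where $J\ge1$. Let $q$ be the total number of its sources, demands and gates of capacity less than $1$. Then there are an integer $k\le c_0(q+J)$, a graph $\G_0$ on the nodes of the circuit and at most $c_0(q+J)$ further vertices, and a set $\Gamma$ of vertices, such that:
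\begin{itemize}
\item[(i)] the out-neighbors of each gate of capacity $1$ are exactly its inputs;
\item[(ii)] a linear solution over $\F$ whose length $t$ is divisible by $2^J$ gives a recoverable subspace of $(\F^t)^{\V(\G_0)}$ of dimension $kt$;
\item[(iii)] every $\G_0$-polymatroid has $H(\V(\G_0))\le k$, and if equality holds, then $H(\cdot|\Gamma)$ restricted to the nodes of the circuit is an entropic solution.
\end{itemize}
\end{lemma}
\begin{proof}
\emph{Part 1: making all capacities equal to $1$.} For $1\le j\le J$, let $Y_j$ be the set of gates of capacity $2^{-j}$, and put $Y_0=\emptyset$. Let $\Gamma$ consist of the following new sources:
\[
a_j\ \ (0\le j\le J),\qquad b_j^1,b_j^2\ \ (1\le j\le J),\qquad u_y\ \ (y\in Y_1\cup\cdots\cup Y_J).
\]
Write $K_j=\{a_j\}\cup\{u_y:y\in Y_j\}$. Raise the capacity of each $y\in Y_j$ to $1$, and let it also read $u_y$. Add the following gates of capacity $1$:
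\begin{itemize}
\item for $0\le j\le J$, a gate $w_j$ that reads $K_j$ and, if $j<J$, also $b_{j+1}^1$ and $b_{j+1}^2$;
\item for $1\le j\le J$ and $i=1,2$, a gate $c_j^i$ that reads $a_j$ and $b_j^i$.
\end{itemize}
For $1\le j\le J$, $i=1,2$ and $y\in Y_j$, add the demands
\begin{equation}\label{eq:newdemands}
\big(a_j,\{w_j,c_j^i,b_j^i\}\big),\qquad
\big(b_j^i,\{c_j^i,w_{j-1}\}\cup K_{j-1}\big),\qquad
\big(u_y,\{y,w_j\}\cup(\Gamma\setminus\{u_y\})\big).
\end{equation}

A linear solution extends to the new circuit as follows. For a source $a_j$, $b_j^i$, or $u_y$ with $y\in Y_j$, call its last $2^{-j}t$ symbols the tail and the others the head. The gate $y$ holds its old value and the head of $u_y$. The gate $c_j^i$ holds the head of $b_j^i$ and the tail of $a_j$. The gate $w_j$ holds the head of $a_j$ and the vector
\[
\big(\mathrm{tail}(b_{j+1}^1),\mathrm{tail}(b_{j+1}^2)\big)+\sum_{y\in Y_j}\mathrm{tail}(u_y),
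\]
where the first term is omitted for $j=J$. All the demands \eqref{eq:newdemands} are met.

Conversely, let $H$ be an entropic solution of the new circuit, and put $\sigma_j=H(w_j|a_j)$. We show that $\sigma_j\le2^{-j}$. Clearly $\sigma_0\le1$. Let $j\ge1$. Since $b_j^i$ is independent of $(a_j,w_j)$, the first demand gives
\[
1\le I(a_j;w_j)+H(c_j^i|b_j^i)\le1-\sigma_j+H(c_j^i|b_j^i).
\]
So $H(c_j^i|b_j^i)\ge\sigma_j$, and $I(b_j^i;c_j^i)\le1-\sigma_j$. Next, $c_j^i$ and $w_{j-1}$ are independent given $(b_j^i,K_{j-1})$, and $K_{j-1}$ is independent of $(b_j^i,c_j^i)$. The second demand therefore gives
\[
1=I(b_j^i;c_j^i,w_{j-1}|K_{j-1})\le1-\sigma_j+I(b_j^i;w_{j-1}|K_{j-1}).
\]
Adding the cases $i=1,2$, and using the independence of the sources, we get
\[
2\sigma_j\le I(b_j^1,b_j^2;w_{j-1}|K_{j-1})\le H(w_{j-1}|K_{j-1})\le\sigma_{j-1}.
\]
Thus $\sigma_j\le2^{-j}$. For $y\in Y_j$, put $\Gamma'=\Gamma\setminus\{u_y\}$. The third demand gives
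\[
1+H(y|\Gamma)\le H(u_y,y,w_j|\Gamma')=H(y,w_j|\Gamma')\le1+\sigma_j .
\]
So $H(\cdot|\Gamma)$ respects the original capacities. Given $\Gamma$, the original sources are still independent with entropy $1$, each original gate is determined by its original inputs, and the original demands hold. Hence $H(\cdot|\Gamma)$ is an entropic solution of the original circuit.

\emph{Part 2: closing the circuit into a graph.} This step follows \cite{DZ, Riis}. Start from the circuit of Part 1, and give any source $x$ that has no demand the trivial demand $(x,\{x\})$. Draw an edge from each gate to each of its inputs.

For a source $x$ with demands $(x,S_1),\ldots,(x,S_l)$, add vertices $R=\{r_1,\ldots,r_l\}$ and $f_1,\ldots,f_l$. Write $f_0=x$, and set
\[
\N(f_i)=\{f_{i-1}\}\cup R,\qquad\N(r_i)=\{f_i\}\cup S_i\quad(1\le i\le l),\qquad\N(x)=\{f_l\}\cup R .
\]
Doing this for every source defines $\G_0$. Let $K$ consist of all sources and all the vertices $r_i$, and let $k=|K|$. Property (i) and the bounds on the sizes hold by construction.

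For (ii), give the vertices of $K$ arbitrary values, evaluate the gates by the linear solution, and put $f_i=x+r_i$. Every vertex is then a linear function of its out-neighbors. In particular, $r_i=f_i-x$, where $x$ is computed from $S_i$.

For (iii), deleting $K$ leaves an acyclic graph, so $K$ determines every vertex. Thus $H(\V(\G_0))=H(K)\le k$. If equality holds, the vertices of $K$ are independent and each has entropy $1$. It remains to check the demands.

The set $R$ is independent of the nodes of the circuit. Given $R$, the vertices $x$ and $f_i$ determine each other, as one sees by going around the cycle formed by $x,f_1,\ldots,f_l$. Put $R'=R\setminus\{r_i\}$. Since $(f_i,S_i)$ determines $r_i$,
\[
H(x|S_i)=H(x|S_i,R)=H(f_i|S_i,R)=H(f_i,r_i|S_i,R')-1=H(f_i|S_i,R')-1\le0 .
\]
So $H$ restricts to an entropic solution of the circuit of Part 1, and (iii) follows from that part.
\end{proof}

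\end{document}
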